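# Langevin–Smoluchowski flows can merge in finite time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every dimension $n\ge 2$ we exhibit a smooth, non-negative, non-convex potential for which the Langevin–Smoluchowski flow is not injective. The potential does not depend on time, each of its derivatives grows at most polynomially, and its Gibbs measure is finite. For every $T>0$, two different positive Schwartz probability densities, both of finite relative entropy, are carried to the same distribution at time $T$. Thus backward uniqueness fails for the Fokker–Planck equation of a reversible diffusion. As a consequence, the optimal measures and values in the time-reversal scheme of Karatzas and Tschiderer do not determine the diffusion from which the scheme starts.

*MSC 2020 subject classifications:* Primary 60J60, 35Q84; secondary 35A02, 93B07, 93E20

## 1. Introduction

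A Langevin–Smoluchowski diffusion with finite Gibbs measure forgets its initial distribution as time tends to infinity. Karatzas and Tschiderer [KT20] describe this relaxation through a sequence of stochastic control problems. They reverse time on $[0,T]$ and control the drift under an entropic criterion. The optimal measure is again of Langevin–Smoluchowski type, started from the time-marginal $P(T)$, so the procedure can be repeated.

One may ask whether their characterization has a converse: do the solutions of the control problems determine the original measure on path space? Equivalently, does $P(T)$ determine $P(0)$? The diffusion is elliptic and reversible, with smooth coefficients that do not depend on time, so one expects that it does.

We show that it does not. For one explicit potential on $\mathbb R^n$, $n\ge2$, and for every $T>0$, there are two flows satisfying all the assumptions of [KT20] with

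$$P(0)\neq P'(0),\qquad P(t)=P'(t)\quad\text{for all } t\ge T. \tag{1.1}$$

We do not settle the question in dimension one, or for convex potentials.

The classical theory of backward uniqueness is in [LM60, BT73]; see [WZ17] for the whole space. The work closest to our question is that of Izydorczyk, Oudjane, Russo and Tessitore [IORT20], who study Fokker–Planck equations with a terminal condition in connection with time reversal. They prove uniqueness for bounded, Hölder, non-degenerate, time-homogeneous coefficients (Theorem 3.13) and for Ornstein–Uhlenbeck dynamics (Theorem 3.19). For arbitrary potentials, Stein's analyticity theorem [Ste70] excludes (1.1) when both initial likelihood ratios lie in $L^p$ of the Gibbs measure for some $p>1$. Our example shows that finite relative entropy cannot replace this condition.

The classical counterexamples to backward uniqueness rely on leading coefficients that are rough in time [Mil74, DP04], on solutions that grow very fast in space [Jon77], or on a boundary where no condition is imposed (Escauriaza's example in [LŠ10]). None of these features is present here. We know of no earlier example with a smooth, time-independent gradient drift and probability solutions.

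We use several established tools: Carleman weights of Fursikov–Imanuvilov type [FI96], the duality between observation and control [DR77], nested interior estimates [MN57], and sampling through Markov's inequality [JSW99]. Control in the presence of a large drift is studied in [CG05, GL07].

### 1.1 Preview

A steep constant slope $v$ delivers mass placed at distance $vs$ to the foot of the slope at a time close to $s$. If narrow channels are cut into the slope, the place of arrival can be prescribed as well. A signed *initial* measure in the channels can therefore imitate a *boundary control* that steers the solution to zero.

The imitation leaves an error. We remove it by a much smaller control acting from the perpendicular direction, imitate that control with a new set of channels, and continue. In the limit no control remains.

Section 2 defines the potential. Section 3 estimates the cost of control from the perpendicular direction, and Section 4 shows that the error made by the channels is small enough to offset this cost. Both sections work with the dual equation. Section 5 carries out the iteration and proves the main result, Theorem 5.2: for our potential, every compactly supported finite signed measure can be annihilated, in any given positive time, by adding a signed measure placed arbitrarily far away. Section 6 deduces (1.1) and its consequences for [KT20].

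## 2. The setting

For a potential $\Psi:\mathbb R^n\to[0,\infty)$ we consider the diffusion

$$dZ(t)=-\nabla\Psi(Z(t))\,dt+dW(t).$$

Its transition semigroup is $(S_t)$, its time-marginals are $P(t)=P(0)S_t$, and its law on path space is $\mathbb P$. The Gibbs probability measure $\mathrm Q$ has density proportional to $e^{-2\Psi}$. For a signed measure $\mu$, we write $\|\mu\|$ for the total mass of $|\mu|$. *Until Section 6 we take $n=2$.*

### 2.1 The potential

Fix a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $|\chi^{(l)}|\le C^{l+1}(l!)^2$ for all $l$. The normalized primitive of $e^{-1/(r(1-r))}\mathbf 1_{(0,1)}(r)$ is such a function. Put

$$b_1=2,\qquad b_{k+1}=b_k^{18000},\qquad J_k=b_{k+1}^{200},\qquad v_k=J_k^{30},$$

so that $b_{k+2}=v_k^3$. The exponents are not optimized. Define

$$\Phi_k(y)=\int_0^{v_k(|y|-b_k)}\chi(r)\,dr,\qquad U_k(x)=J_k\sin^2(\pi J_kx).$$

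Thus $\Phi_k$ vanishes for $|y|\le b_k$ and has slope $\pm v_k$ for $|y|\ge b_k+1/v_k$.

For $z=(z_1,z_2)$, let $(x_k,y_k)$ be $(z_1,z_2)$ if $k$ is even and $(z_2,z_1)$ if $k$ is odd. Then $x_k=y_{k-1}=y_{k+1}$. We set

$$\Psi_k(z)=\sum_{j=1}^k\Big(\Phi_j(y_j)+\chi(|y_j|-b_j-1)\,U_j(x_j)\Big),\qquad \Psi=\lim_{k\to\infty}\Psi_k. \tag{2.1}$$

Note that $\Psi=\Psi_k$ on $\{|z|\le b_{k+1}\}$.

**Lemma 2.1.** *The potential $\Psi$ is smooth, even and non-negative. It grows at most polynomially, as does each of its derivatives. Moreover, $\Psi(z)\ge|z|-C$ and $\langle z,\nabla\Psi(z)\rangle\ge0$.*

*Proof.* Only terms with $b_j<|z|$ contribute at $z$, and $J_j,v_j$ are fixed powers of $b_j$. This gives smoothness and the growth bounds. The lower bound comes from $\Phi_1$ and $\Phi_2$.

With $A_j=\{|y_j|\ge b_j+1\}$, we have

$$\langle z,\nabla\Psi\rangle\ge\sum_j\big(v_j|y_j|-\pi J_j^2|y_{j+1}|\big)\mathbf 1_{A_j}.$$

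Considering $A_{j+1}$ and its complement separately gives

$$\pi J_j^2|y_{j+1}|\mathbf 1_{A_j}\le\tfrac12v_j|y_j|\mathbf 1_{A_j}+\tfrac12v_{j+1}|y_{j+1}|\mathbf 1_{A_{j+1}}.$$

Hence the sum is non-negative. ∎

In particular, the diffusion does not explode, and finiteness of moments of all orders is propagated, locally uniformly in time.

### 2.2 Conventions for a single stage

*From now on $k$ is sufficiently large, and $C,c$ denote positive constants independent of $k$.* We drop the index from $x_k,y_k,b_k,J_k,v_k,\Phi_k,U_k$, and write

$$a=b_{k+1},\qquad \delta=1/a,\qquad m=a^{15}.$$

The scales are ordered as $b\ll v_{k-1}=a^{1/3}\ll a\ll m\ll J\ll v$, and each is a fixed power of $a$.

The diffusion $Z=(X,Y)$ with potential $\Psi_k$ has semigroup $S^k_t$ and generator

$$\mathcal L_k=\tfrac12\Delta-\Phi'(y)\partial_y-\langle B,\nabla\rangle,\qquad B=\nabla(\Psi_k-\Phi).$$

From (2.1) we obtain

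$$|B|\le5J^2,\qquad B=\nabla\Psi_{k-1}\ \text{ on }\{|y|\le b+1\},\qquad |\partial_x^l\nabla\Psi_{k-1}|\le a^{(l+1)/2}(l!)^2\quad(l\ge0). \tag{2.2}$$

For the last bound, the $j$-th term of (2.1) contributes at most $(Cv_j)^{l+1}(l!)^2$.

The drift is bounded by $2v$. After rescaling, the interior estimates for parabolic equations with bounded drift [LSU68] show that solutions of $\partial_tu=\mathcal L_ku$ satisfy

$$|u(t,z)|+v^{-1}|\nabla u(t,z)|\le Cv^2\|u\|_{L^2(\mathcal Z)}\le C\sup_{\mathcal Z}|u|, \tag{2.3}$$

where $\mathcal Z=[t-v^{-2},t]\times\{z':|z'-z|\le1/v\}$.

Let $\omega(y)=1/\cosh(y/v)$. For $0\le p\le4$ we have $\mathcal L_k\omega^{-p}\le C\omega^{-p}$. Therefore

$$\mathbb E_z\big[\omega^{-p}(Y(\sigma))\big]\le C\omega^{-p}(y)\qquad\text{for stopping times }\sigma\le1. \tag{2.4}$$

*Throughout Sections 3 and 4 we fix $t_*\in[10\delta,1]$ and $\varphi\in C_c^\infty(\mathbb R^2)$, and put*

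$$u(t)=S_t^k\varphi,\qquad N=\sup\{\omega(y)|u(t,x,y)|:\ 0\le t\le t_*,\ |x|\ge a\}.$$

All estimates are uniform in $t_*$ and $\varphi$. Since $\nabla\Psi_k$ and all its derivatives are bounded, $u$ and its derivatives decrease rapidly in space, locally uniformly in time.

## 3. Observation from the sides

We want to bound $u$ inside the strip $\{|x|<a\}$ in terms of $N$. For a function $\phi(y)$, let $\|\cdot\|_\phi$ be the norm of $L^2(e^{-2\phi(y)}dx\,dy)$. The constant in the next lemma does not depend on $\phi$. The proof is in Appendix A.

**Lemma 3.1.** *Let $\Lambda$ exceed a suitable absolute constant, let $1/\Lambda\le\delta\le1$, and let $\phi\ge0$ be smooth with bounded derivative. Let $w$ be smooth on $[0,\delta]\times\mathbb R^2$, rapidly decreasing along with its derivatives, and zero for $|x|\ge\Lambda$. If*

$$\big|\partial_tw-\tfrac12\Delta w+\phi'(y)\partial_yw\big|\le\Lambda(|w|+|\nabla w|)+|F|,$$

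*then $\|w(\delta)\|_\phi\le e^{\Lambda^{13}}\sup_t\|F(t)\|_\phi$.*

We deduce two bounds. The first holds everywhere, with a constant far smaller than $e^{v}$. The second gives little weight to the channels, and its constant is far smaller than $e^{J}$.

**Proposition 3.2.** *We have*

$$\omega^2(y)\,|u(t,x,y)|\le e^{J^{27}}N\qquad\text{on }[5\delta,t_*]\times\mathbb R^2, \tag{3.1}$$

$$\|u(7\delta)\|_{L^2(e^{-2\Psi_k})}\le e^{a^{14}}N. \tag{3.2}$$

*Proof.* Put $\zeta(x)=1-\chi(|x|-a-1)$ and $K=\exp((6J^2)^{13})$. All times below are at most $t_*$, and Lemma 3.1 is applied on intervals $[t-\delta,t]$.

*Step 1: up to the foot of the slope.* The function $w=\zeta u$ satisfies

$$\partial_tw-\mathcal L_kw=F:=-\zeta'\partial_xu-(\mathcal L_k\zeta)u.$$

This forcing is supported in $\{a+1\le|x|\le a+2\}$. By (2.3), $|F|\le CvN/\omega$ for $t\ge\delta$. Since $\int\omega^{-2}e^{-2\Phi}dy\le Cb$, we get $\|F(t)\|_\Phi\le v^2N$.

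Lemma 3.1, with $\phi=\Phi$ and $\Lambda=6J^2$, gives $\|\zeta u(t)\|_\Phi\le Kv^2N$ for $t\ge2\delta$. On $\{|y|\le b+4/v\}$ we have $\Phi\le4$. Thus (2.3), together with the definition of $N$ when $|x|\ge a+\frac12$, yields

$$|u|+v^{-1}|\nabla u|\le CKv^4N\qquad\text{for }|y|\le b+3/v,\ t\ge3\delta. \tag{3.3}$$

*Step 2: on the slope.* For $y\ge b+1/v$, the function $\tilde u=\omega^2u$ solves

$$\partial_t\tilde u-\tfrac12\Delta\tilde u+v\,\partial_y\tilde u=\langle\tilde B,\nabla\tilde u\rangle+\tilde c\,\tilde u,\qquad|\tilde B|\le6J^2,\quad|\tilde c|\le C.$$

Then $w=\zeta(x)\chi(v(y-b)-1)\tilde u$ solves the same equation in the whole plane, with a forcing $F$ from the cutoffs. For $t\ge3\delta$, the cutoff in $y$ contributes at most $CKv^6N$ by (3.3), on a set of area at most one. The cutoff in $x$ contributes at most $Cv\omega N$, on the support of $\zeta'$. Hence $\|F(t)\|_{L^2}\le CKv^6N$.

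Passing to $w(t,x,y+vt)$ removes the term $v\partial_y$. Lemma 3.1, with $\phi=0$ and $\Lambda=6J^2$, now gives $\|w(t)\|_{L^2}\le CK^2v^6N$ for $t\ge4\delta$. By (2.3),

$$\omega^2|u|\le CK^2v^8N\le e^{J^{27}}N\qquad\text{for }|x|\le a,\ y\ge b+3/v,\ t\ge5\delta.$$

Negative $y$ is treated symmetrically. With (3.3) and the definition of $N$, this proves (3.1).

*Step 3: cutting off the channels.* Take $w=\zeta(x)\big(1-\chi(2(|y|-b)-1)\big)u$. It is supported in $\{|y|\le b+1\}$, where $|B|\le\sqrt a$.

The cutoff in $y$ varies only where $e^{-\Phi}\le e^{1-v/2}$. For $t\ge6\delta$ it contributes at most $Cve^{J^{27}}N$ to the forcing, by (3.1) and (2.3). Since $v=J^{30}$, the whole forcing satisfies $\|F(t)\|_\Phi\le2v^2N$. Lemma 3.1, with $\phi=\Phi$ and $\Lambda=2a$, gives

$$\|w(7\delta)\|_\Phi\le2e^{(2a)^{13}}v^2N.$$

Now use $\Psi_k\ge\Phi(y)+(|x|-a)^+$. The last display controls the contribution of $\{|x|\le a,\ |y|\le b+\frac12\}$ to the norm in (3.2). The rest of the strip contributes at most $N$, by (3.1). The set $\{|x|\ge a\}$ contributes at most $C\sqrt b\,N$. ∎

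The derivatives $\partial_t$ and $\partial_x$ commute with the large term $\Phi'(y)\partial_y$. This gives good bounds for them right up to the foot of the slope.

**Lemma 3.3.** *For $t\ge8\delta$, $|x|\le2a$, $|y|\le b$ and $i+j\le m$, we have*

$$|\partial_t^i\partial_x^ju(t,x,y)|\le m^{7m}N.$$

*Proof.* Fix $t$ and write $u_i=\partial_t^iu(t)$. The semigroup is symmetric in $L^2(e^{-2\Psi_k})$. By the spectral theorem and (3.2), the norm of $u_i$ in that space is at most $(ia)^ie^{a^{14}}N$, with $0^0=1$.

For $-1\le j\le m+1$, let $|\cdot|_j$ be the norm $\|\cdot\|_\Phi$ restricted to the rectangle

$$D_j=\Big\{|x|\le2a+1-\tfrac{j+1}{2m},\ \ |y|\le b+1-\tfrac{j+1}{2m}\Big\}.$$

On $D_{-1}$ we have $0\le\Psi_k-\Phi\le a^2$ and $|B|\le\sqrt a$. Test $\mathcal L_kw$ against $\xi^2we^{-2\Phi}$, where $\xi$ is a cutoff between $D_j$ and $D_{j-1}$. This gives, for every smooth $w$,

$$|\nabla w|_j\le Cm|w|_{j-1}+|\mathcal L_kw|_{j-1}. \tag{3.4}$$

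Put

$$E_j=\max_{0\le i\le m+1-j}\big(|\partial_x^ju_i|_j+|\nabla\partial_x^ju_i|_j\big).$$

Since $\mathcal L_ku_i=u_{i+1}$, inequality (3.4) gives $E_0\le m^{2m}N$. For $j\ge1$,

$$\mathcal L_k\partial_x^ju_i=\partial_x^ju_{i+1}+\sum_{l=1}^j\binom jl\big\langle\partial_x^lB,\nabla\partial_x^{j-l}u_i\big\rangle.$$

By (2.2), $\binom jl|\partial_x^lB|\le j^{2l}a^l\le m^{3l}$ on $D_{-1}$. Hence (3.4) yields

$$E_j\le CmE_{j-1}+\sum_{l=1}^jm^{3l}E_{j-l},$$

and by induction $E_j\le m^{4j}E_0$.

On a unit square, $\sup|w|$ is bounded by a constant times the sum of the $L^2$ norms of $w$, $\partial_xw$, $\partial_yw$ and $\partial_x\partial_yw$. We use squares inside $\{|x|\le2a,\ |y|\le b\}$, where $\Phi=0$, and obtain $|\partial_x^ju_i|\le C(E_j+E_{j+1})\le m^{7m}N$. ∎

## 4. The channels

The floors of the channels that we shall use form the compact set

$$\mathcal C_k=\{(x,y):\ x\in J^{-1}\mathbb Z,\ |x|\le a+3,\ b+2\le|y|\le b+2+v\}.$$

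It lies in $\{b\le|z|\le2v\}$.

**Lemma 4.1.** *Let $x_1\in J^{-1}\mathbb Z$, $s\in[0,1]$ and $y_0\in[b-4/v,b]$. Start the diffusion at $z=(x_1,b+2+vs)$, and let $\tau$ be the first time $Y$ hits $y_0$. Then*

$$\mathbb P_z\big[|\tau-s|>2v^{-1/2}\big]\le e^{-v/20},\qquad \mathbb P_z\Big[\sup_{t\le\tau}|X(t)-x_1|>\tfrac1{2J}\Big]\le e^{-J/4}. \tag{4.1}$$

*If instead $z=(x,y)$ has $|x|\le a/2$, and either $|y|\le b$ or $z\in\mathcal C_k$, then*

$$\mathbb P_z\Big[\sup_{t\le1}|X(t)|\ge a-1\Big]\le e^{-2a}. \tag{4.2}$$

*Proof.* *Time of arrival.* Let $\tau_1$ be the first time $Y$ hits $b+2$. Until then, the drift of $Y$ differs from $-v$ by at most $\sqrt a$. Hence $|\tau_1-s|\le v^{-1/2}$ on the event $\{\sup_{t\le2}|W_2(t)|\le\sqrt v/2\}$. The complement has probability at most $2e^{-v/16}$.

Choose a concave $C^2$ function $\Gamma$ on $[-4,\infty)$ with $\Gamma(-4)=0$, with $1\le\Gamma'\le2$, and with $\Gamma''=-1/10$ on $[-4,1]$. On $[\tau_1,\tau]$, the non-negative process $\Gamma(v(Y-b))$ has drift

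$$v^2\big(\tfrac12\Gamma''-\chi\Gamma'-B_2\Gamma'/v\big)\le-v^2/40.$$

It starts below $4v+8$, and its quadratic variation grows at rate at most $4v^2$. The exponential martingale inequality gives $\mathbb P_z[\tau-\tau_1>v^{-1/2}]\le e^{-cv^{3/2}}$. This proves the first bound in (4.1).

*Place of arrival.* For $|x-x_1|\le1/(4J)$ we have $(U')^2\ge2\pi^2J^3U$ and $U''\le2\pi^2J^3$. If also $y\ge b+2$, then

$$\mathcal L_ke^U\le e^U\big(\tfrac12U''-\tfrac14(U')^2+a\big)\le\pi^2J^3e^U\big(2-\tfrac12U\big)\le CJ^3.$$

Now $U(x_1)=0$, while $U=J/2$ at $x_1\pm1/(4J)$. So $X$ reaches one of these two points before $\tau_1\wedge2$ with probability at most $CJ^3e^{-J/2}$.

During $[\tau_1,\tau_1+v^{-1/2}]$, the drift moves $X$ by at most $5J^2v^{-1/2}\le1/(8J)$. The noise moves it by more than $1/(8J)$ with probability at most $e^{-J}$. Together with the bounds on $\tau_1$ and $\tau-\tau_1$, this proves the second bound in (4.1).

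*Proof of (4.2).* By (4.1), symmetry and the strong Markov property, it suffices to obtain the bound $e^{-3a}$ when $|x|\le a/2+1$ and $|y|\le b$. We have

$$\mathcal L_ke^\Phi=e^\Phi\big(\tfrac12\Phi''-\tfrac12(\Phi')^2-B_2\Phi'\big)\le Cv^2.$$

So $|Y|$ reaches $b+1$ by time one with probability at most $Cv^2e^{-v}$. Until then, the drift of $X$ is bounded by $\sqrt a$. Reaching $|X|=a-1$ therefore requires $\sup_{t\le1}|W_1(t)|\ge a/3$, which has probability at most $2e^{-a^2/18}$. ∎

By (4.1), the values of $u$ in the channels at the single time $t_*$ give a blurred record of its past at the foot of the slope. The blur is of size $1/J$, which is only polynomially small in $a$. Lemma 3.3 allows us to remove it up to an exponentially small error.

**Proposition 4.2.** *Let $0\le s_0\le t_*-9\delta$, $|x_0|\le a+2$ and $b-4/v\le|y_0|\le b$. Then*

$$|u(t_*-s_0,x_0,y_0)|\le2\sup\big\{|u(t_*,x,y)|:\ (x,y)\in\mathcal C_k,\ |x-x_0|\le1\big\}+e^{-a}N.$$

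*Proof.* By symmetry we may take $y_0>0$. Denote the supremum by $\eta$, and put $G(s,x)=u(t_*-s,x,y_0)$. With $r=m^{-8}$, let $I=[s_0,s_0+r]\times[x_0,x_0+r]$. Let $I'$ be the square obtained by enlarging $I$ by $1/J$ on each side. Lemma 3.3 applies to $G$ on $I'$.

Given $(s,x)\in I$, choose $x_1\in J^{-1}\mathbb Z$ nearest to $x$, and put $z=(x_1,b+2+vs)\in\mathcal C_k$. Optional stopping at $\sigma=\tau\wedge(s+2v^{-1/2})$ gives

$$u(t_*,z)-G(s,x)=\mathbb E_z\big[u(t_*-\sigma,Z(\sigma))-G(s,x)\big].$$

Here $t_*-\sigma\in[8\delta,t_*]$. We split the expectation into three parts.

* If neither event in (4.1) occurs, the integrand is $G(\tau,X(\tau))-G(s,x)$. Its absolute value is at most $2J^{-1}\sup_{I'}|\nabla G|$.
* If only the second event occurs, then $Y(\sigma)=y_0$. By Lemma 3.3, or by the definition of $N$ when $|X(\sigma)|>2a$, this part is at most $2m^{7m}e^{-J/4}N$.
* The first event contributes at most $Ce^{J^{27}}e^{-v/40}N$, by (3.1), (2.4) and the Cauchy–Schwarz inequality.

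The last two parts together are at most $e^{-m}N$. Every point of $I'$ lies within $2/J$ of $I$, so

$$\sup_{I'}|G|\le\eta+4J^{-1}\sup_{I'}|\nabla G|+e^{-m}N. \tag{4.3}$$

Let $\Pi$ be the Taylor polynomial of $G$ of degree $m-1$ at the centre of $I'$. By Lemma 3.3, on $I'$ we have

$$|G-\Pi|+|\nabla(G-\Pi)|\le Cm^{7m}(2r)^{m-1}N\le e^{-m}N.$$

Markov's inequality states that $\sup|p'|\le2m^2L^{-1}\sup|p|$ for a polynomial $p$ of degree at most $m$ on an interval of length $L$. Applying it to $\Pi$ in each variable gives

$$\sup_{I'}|\nabla G|\le4m^{10}\Big(\sup_{I'}|G|+e^{-m}N\Big)+e^{-m}N.$$

Since $J\ge m^{13}$, substitution into (4.3) yields $\sup_{I'}|G|\le2\eta+4e^{-m}N$. ∎

## 5. An iterative procedure

Fix a large $k_0$, and put $t_k=\sum_{j=k_0}^k10/b_{j+1}\le1$ for $k\ge k_0$. Consider finite signed measures $\mu_k$ on $\mathbb R^2$ and $g_k$ on $[0,t_k]\times\{|x_k|\ge b_{k+1}\}$ such that

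$$\mu_kS^k_{t_k}+\int\delta_zS^k_{t_k-s}\;g_k(ds,dz)=0. \tag{5.1}$$

In words, the source $g_k$ steers the initial measure $\mu_k$ to zero. Define the positive occupation measure

$$M_k(dt,\cdot)=\Big(|\mu_k|S^k_t+\int_{\{s\le t\}}\delta_zS^k_{t-s}\,|g_k|(ds,dz)\Big)dt,\qquad0\le t\le t_k.$$

We call $(\mu_k,g_k)$ *admissible of order $k$* if (5.1) holds, $\mu_k$ is carried by $\{|z|\le2v_k\}$, $\|\mu_k\|\le2-1/k$, and

$$\|g_k\|+\int_{\{|x_k|\ge b_{k+1}-1\}}\cosh(y_k/v_k)\,dM_k\le\exp\big(-\sqrt{b_{k+1}}\big). \tag{5.2}$$

We shall use the cutoff $\vartheta_k=1-\chi\big(v_k(|y_k|-b_k)+3\big)$.

**Proposition 5.1.** *Let $k>k_0$, and let $(\mu_{k-1},g_{k-1})$ be admissible of order $k-1$. There is an admissible pair $(\mu_k,g_k)$ of order $k$ with*

$$\mu_k=\vartheta_k\mu_{k-1}+\nu_k,$$

*where $\nu_k$ is carried by $\mathcal C_k$ and $\|\nu_k\|\le\exp(-b_k^{1/3})$.*

*Proof.* Use the notation of Subsection 2.2 with $t_*=t_k$, and write $\varrho(x)=\cosh(x/a^{1/3})$. Condition (5.2) of order $k-1$ gives

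$$\int_{\{|y|\ge b-1\}}\varrho(x)\,dM_{k-1}\le e^{-\sqrt b}. \tag{5.3}$$

*Step 1: a dual inequality.* Let $h(t,z)=\vartheta_k(z)\,u(t_k-t,z)$. This function vanishes on the support of $g_{k-1}$. Also $\mathcal L_{k-1}h=\mathcal L_kh$, because $\Psi_{k-1}=\Psi_k$ on $\{|y|\le b\}$.

Apply Dynkin's formula to $h$ for the diffusion of stage $k-1$, up to time $t_{k-1}$. Integrate over the starting points with respect to $\mu_{k-1}$ and $g_{k-1}$. The terminal terms cancel by (5.1), so

$$\Big|\int\vartheta_k\,u(t_k)\,d\mu_{k-1}\Big|\le\int\big|\vartheta_k'\,\partial_yu+(\mathcal L_k\vartheta_k)u\big|(t_k-t,z)\;M_{k-1}(dt,dz).$$

The integrand is supported in $\{b-3/v\le|y|\le b-2/v\}$. By (2.3), it is at most $Cv^2$ times the supremum of $|u|$ on the corresponding cylinder.

Put $\eta=\sup_{\mathcal C_k}|u(t_k)|/\varrho$. When $|x|\le a+1$, Proposition 4.2 applies on that cylinder, because $t+v^{-2}\le t_k-9\delta$. It bounds the supremum by $C\varrho(x)\eta+e^{-a}N$. When $|x|>a+1$, the supremum is at most $2N\le C\varrho(x)e^{-a^{2/3}}N$. Thus (5.3) gives

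$$\Big|\int\vartheta_k\,u(t_k)\,d\mu_{k-1}\Big|\le\kappa\big(\eta+e^{-a^{2/3}}N\big),\qquad\kappa:=Cv^2e^{-\sqrt b}\le e^{-b^{1/3}}. \tag{5.4}$$

*Step 2: the new pair.* The right side of (5.4) is a norm of the pair

$$\big(u(t_k,\cdot)/\varrho,\ \ \omega\,u(t_k-\cdot,\cdot)\big)\in C(\mathcal C_k)\oplus C_0\big([0,t_k]\times\{|x|\ge a\}\big),$$

and this pair depends linearly on $\varphi$. The Hahn–Banach and Riesz theorems provide signed measures $\nu_k$ and $g_k$ on these two sets, with

$$\int\varrho\,d|\nu_k|\le\kappa,\qquad\int\omega^{-1}d|g_k|\le\kappa e^{-a^{2/3}}, \tag{5.5}$$

such that for all $\varphi\in C_c^\infty(\mathbb R^2)$,

$$\int u(t_k)\,d(\vartheta_k\mu_{k-1}+\nu_k)+\int u(t_k-s,z)\,g_k(ds,dz)=0.$$

This is (5.1). The support and mass conditions on $\mu_k$ follow from those on $\mu_{k-1}$ and from (5.5).

*Step 3: verification of (5.2).* By (2.4), a unit mass started at $(x,y)$ at any time contributes at most $C/\omega(y)$ to the integral in (5.2). By (5.5), $g_k$ therefore contributes at most $Ce^{-a^{2/3}}$. Likewise, the part of $\nu_k$ in $\{|x|>a/2\}$ contributes at most $Ce^{-a^{2/3}/2}$.

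The rest of $\mu_k$ has mass at most two. Since $2v_{k-1}\le a/2$, it is carried by points to which (4.2) applies. By (4.2), (2.4) and Cauchy–Schwarz, it contributes at most $Ce^{-a}$. These three terms and $\|g_k\|$ sum to less than $e^{-\sqrt a}$. ∎

We can now send the source to infinity.

**Theorem 5.2.** *Let $\Psi$ be the potential (2.1) on $\mathbb R^2$. For all $T,R>0$ and every compactly supported finite signed measure $\mu$, there is a finite signed measure $\nu$ carried by $\{|z|>R\}$, such that $|\nu|$ has finite moments of all orders and*

$$(\mu+\nu)S_T=0.$$

*Proof.* Choose $k_0$ so large that $\sup_kt_k\le T$, that $b_{k_0}>R$, and that $\mu$ is carried by $\{|z|\le b_{k_0}\}$.

At stage $k_0$, inequality (3.1) gives $|\int u(t_{k_0})\,d\mu|\le Ce^{J^{27}}\|\mu\|N$. As in Step 2 above, there is a measure $g$ with $\int\omega^{-1}d|g|<\infty$ such that $(\mu,g)$ satisfies (5.1). By (2.4), the left side of (5.2) is finite for this pair. So $(\varepsilon\mu,\varepsilon g)$ is admissible of order $k_0$ for some $\varepsilon>0$.

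Now iterate Proposition 5.1. The cutoffs leave $\mu$ unchanged. Also $\vartheta_i=1$ on $\mathcal C_j$ for $i\ge j+2$, since $b_{j+2}=v_j^3$. Hence

$$\mu_k=\varepsilon\mu+\sum_{k_0<j<k}\vartheta_{j+1}\nu_j+\nu_k\ \longrightarrow\ \varepsilon(\mu+\nu),\qquad\nu:=\varepsilon^{-1}\sum_{j>k_0}\vartheta_{j+1}\nu_j,$$

with convergence in total variation. The measure $\nu$ is carried by $\{|z|>R\}$. Its absolute moments are finite, because $\sum_jv_j^p\exp(-b_j^{1/3})<\infty$ for every $p$.

Applying $S^k_{T-t_k}$ to (5.1) gives $\|\mu_kS^k_T\|\le\|g_k\|\to0$. The diffusions with potentials $\Psi_k$ and $\Psi$ agree until they leave $\{|z|<b_{k+1}\}$, and the latter does not explode. Therefore $S_T^k\varphi\to S_T\varphi$ pointwise and boundedly, for every $\varphi\in C_c^\infty(\mathbb R^2)$. It follows that $\int S_T\varphi\,d(\mu+\nu)=0$. ∎

## 6. From signed measures to merging flows

For $n>2$, we extend the potential (2.1) to $\mathbb R^n$ by adding $\frac12(z_3^2+\dots+z_n^2)$. Lemma 2.1 remains valid. We normalize the total variation distance between probability measures to lie in $[0,1]$.

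**Theorem 6.1.** *Let $n\ge2$, and let $\Psi$ be this potential. For all $T>0$ and $\varepsilon\in(0,1)$ there is a strictly positive Schwartz probability density $p_0$ such that the flows $P$ and $P'$, started from $p_0(z)$ and $p_0(-z)$, satisfy*

$$\|P(0)-P'(0)\|_{\rm TV}\ge1-\varepsilon,\qquad P(t)=P'(t)\quad\text{for all }t\ge T.$$

*Proof.* Let $n=2$. Apply Theorem 5.2 with $\mu=\delta_{(1,0)}$ and $R=2$. Let $\lambda$ be the difference between $\mu+\nu$ and its image under $z\mapsto-z$. Then $\lambda\ne0$, and $\lambda S_T=0$ because $\Psi$ is even.

The positive and negative parts $\lambda^\pm$ are mutually singular mirror images of each other, with finite moments of all orders. Normalize them to be probability measures, and put $P(0)=\lambda^+S_s$ and $P'(0)=\lambda^-S_s$ for some $s>0$. These flows agree from time $T$ on.

As $s\downarrow0$, the measures $\lambda^\pm S_s$ converge weakly to $\lambda^\pm$. By lower semicontinuity, their distance is at least $1-\varepsilon$ for small $s$.

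For $t>0$, the density $p(t,\cdot)$ of $\lambda^+S_t$ is smooth and strictly positive, and solves the Fokker–Planck equation. Fix $l$ and take $|z|$ large. By Lemma 2.1, after rescaling a cylinder around $(s,z)$ whose radius is a suitable negative power of $|z|$, the coefficients of this equation are bounded in $C^{l+1}$. Interior estimates then give

$$|\nabla^lp(s,z)|\le|z|^{C_l}\int_{s/2}^s\int_{|z'-z|\le1}p(t,z')\,dz'\,dt.$$

All moments of $p(t,\cdot)$ are bounded for $t\le s$, so the double integral decreases faster than every power of $|z|$. Thus $p_0=p(s,\cdot)$ is a Schwartz function.

For $n>2$, multiply $p_0$ by a centred Gaussian density in the remaining coordinates. ∎

### 6.1 Discussion: the limits of the variational characterization

We recall Theorems 4.1 and 6.1 and Section 7 of [KT20]. The $j$-th control problem with horizon $T$ has value $H(P(jT)\,|\,\mathrm Q)$. Its optimal measure is the Langevin–Smoluchowski law on $[0,T]$ with initial distribution $P(jT)$, read backwards for odd $j$ and forwards for even $j$. The first optimal control is the feedback $-\nabla\log\ell$, where $\ell(t,\cdot)=dP(t)/d\mathrm Q$.

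**Corollary 6.2.** *For every $n\ge2$ and $T>0$, there are two different Langevin–Smoluchowski measures with the same potential, both satisfying the assumptions of Sections 2 and 7 of [KT20], such that:*

1. *$H(P(t)\,|\,\mathrm Q)=H(P'(t)\,|\,\mathrm Q)<\infty$ for all $t\ge0$;*
2. *every control problem of the iteration has the same value and the same optimal measure for both;*
3. *the optimal feedback controls of the first problem are different.*

*Proof.* Take the flows of Theorem 6.1. Lemma 2.1 gives the growth and coercivity conditions and the finiteness of the Gibbs measure. The initial densities are Schwartz functions and $\Psi$ grows polynomially, so their second moments and relative entropies are finite.

The flows are mirror images and $\mathrm Q$ is symmetric, which proves (1). Statement (2) follows from $P(jT)=P'(jT)$ for $j\ge1$. If the feedbacks agreed, then $\ell(t,\cdot)/\ell'(t,\cdot)$ would be constant, and hence equal to one, for every $t\in(0,T)$. Letting $t\downarrow0$ would give $P(0)=P'(0)$. ∎

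**Remark 6.3 (Integrability).** A symmetric Markov semigroup is analytic on $L^p(\mathrm Q)$ for $1<p<\infty$ [Ste70, Chapter III], and is therefore injective there. So the first optimal measure does determine $\mathbb P$ among initial laws with a finite Rényi divergence of some order greater than one.

In Theorem 6.1, by contrast, both initial likelihood ratios satisfy

$$\int\ell(0,\cdot)\big(\log^+\ell(0,\cdot)\big)^r\,d\mathrm Q<\infty\qquad\text{for every }r>0.$$

Neither the entropy condition of [KT20], nor its strengthening by any power of the logarithm, is enough to recover $\mathbb P$ when $n\ge2$.

## Appendix A. A Carleman estimate that is uniform in the slope

*Proof of Lemma 3.1.* Rescale space by $\Lambda$ and time by $2\Lambda^2$, keeping the same names for the functions. Then $w$ is supported in $\{|x|\le1\}$, and time runs over $[0,d]$ with $1/(2\Lambda^3)\le d\le1$. Moreover,

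$$|\mathsf Pw|\le2\Lambda^3(|w|+|\nabla w|+|F|),\qquad\mathsf P=\partial_t-\partial_x^2-\mathsf A,\qquad\mathsf A=\partial_y^2-2\phi'\partial_y. \tag{A.1}$$

All integrals below are with respect to $e^{-2\phi(y)}dx\,dy\,dt$, for which $\mathsf A$ is symmetric. For $\lambda\ge2$, put

$$\theta(t)=\frac1{t(d-t)},\qquad\rho(t,x)=\lambda\theta(t)\big(10-(x+2)^2\big),\qquad h=e^{-\rho}w.$$

Then $\theta\ge4$, $|\theta'|\le\theta^2$ and $|\theta''|\le3\theta^3$. We have $e^{-\rho}\mathsf Pw=\mathsf Sh+\mathsf Kh$, where

$$\mathsf S=-\partial_x^2-\mathsf A+\rho_t-\rho_x^2,\qquad\mathsf K=\partial_t-2\rho_x\partial_x-\rho_{xx}.$$

The operator $\mathsf K$ is antisymmetric and commutes with $\mathsf A$. So $\mathsf A$ drops out of the cross term, and integration by parts gives

$$2\int\mathsf Sh\,\mathsf Kh=\int\Big(-4\rho_{xx}h_x^2+\big(-4\rho_x^2\rho_{xx}+4\rho_x\rho_{xt}-\rho_{tt}\big)h^2\Big)\ge\lambda^3\int\theta^3h^2.$$

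Here we used $\rho_{xx}=-2\lambda\theta$ and $2\lambda\theta\le|\rho_x|\le6\lambda\theta$ on $\{|x|\le1\}$. There are no boundary terms, since $h$ vanishes to infinite order at $t=0$ and $t=d$. Next,

$$\int|\nabla h|^2=\int h\,\mathsf Sh+\int(\rho_x^2-\rho_t)h^2\le\lambda^{-1}\int|\mathsf Sh|^2+C\lambda^2\int\theta^2h^2.$$

Combining the last two displays, we obtain, with an absolute constant $C$,

$$\lambda\int e^{-2\rho}\big(w^2+|\nabla w|^2\big)\le C\int e^{-2\rho}|\mathsf Pw|^2.$$

Take $\lambda$ to be a large absolute multiple of $\Lambda^6$. Then (A.1) gives $\int e^{-2\rho}w^2\le\int F^2$. On the middle third of $[0,d]$ we have $\rho\le C\Lambda^{12}$. Hence, for some $t$ in that interval,

$$\|w(t)\|_\phi\le e^{C\Lambda^{12}}\sup_s\|F(s)\|_\phi.$$

Finally, (A.1) implies the energy inequality

$$\frac d{dt}\|w\|_\phi^2\le C\Lambda^6\big(\|w\|_\phi^2+\|F\|_\phi^2\big).$$

Gronwall's lemma carries the bound to time $d$, with a constant at most $e^{\Lambda^{13}}$ for large $\Lambda$. ∎

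## References

[BT73] C. Bardos and L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.* 50 (1973).

[CG05] J.-M. Coron and S. Guerrero. Singular optimal control: a linear 1-D parabolic–hyperbolic example. *Asymptot. Anal.* 44 (2005).

[DP04] D. Del Santo and M. Prizzi. Backward uniqueness for parabolic operators with non-Lipschitz coefficients. arXiv:math/0402138.

[DR77] S. Dolecki and D. L. Russell. A general theory of observation and control. *SIAM J. Control Optim.* 15 (1977).

[FI96] A. V. Fursikov and O. Yu. Imanuvilov. *Controllability of Evolution Equations.* Seoul National University, 1996.

[GL07] S. Guerrero and G. Lebeau. Singular optimal control for a transport-diffusion equation. *Comm. Partial Differential Equations* 32 (2007).

[IORT20] L. Izydorczyk, N. Oudjane, F. Russo and G. Tessitore. Fokker–Planck equations with terminal condition and related McKean probabilistic representation. arXiv:2007.10628.

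[Jon77] B. F. Jones. A fundamental solution for the heat equation which is supported in a strip. *J. Math. Anal. Appl.* 60 (1977).

[JSW99] K. Jetter, J. Stöckler and J. D. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68 (1999).

[KT20] I. Karatzas and B. Tschiderer. A variational characterization of Langevin–Smoluchowski diffusions. arXiv preprint, 2020.

[LM60] J.-L. Lions and B. Malgrange. Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. *Math. Scand.* 8 (1960).

[LŠ10] L. Li and V. Šverák. Backward uniqueness for the heat equation in cones. arXiv:1011.2796.

[LSU68] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva. *Linear and Quasilinear Equations of Parabolic Type.* American Mathematical Society, 1968.

[Mil74] K. Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. *Arch. Rational Mech. Anal.* 54 (1974).

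[MN57] C. B. Morrey and L. Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. *Comm. Pure Appl. Math.* 10 (1957).

[Ste70] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton University Press, 1970.

[WZ17] J. Wu and L. Zhang. Backward uniqueness for general parabolic operators in the whole space. arXiv:1711.09567.
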